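# Equivalence and Incomparability of Proximal Point Algorithms for Monotone Operators in CAT(0) Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

For positive step sizes $\lambda=(\lambda_n)$ with divergent sum, let $V_\lambda$ be the piecewise linear function with value $\lambda_1^2+\dots+\lambda_n^2$ at $\lambda_1+\dots+\lambda_n$. Consider a monotone operator on a Hadamard space that has a zero and satisfies the range condition. We prove that if $V_\lambda/V_\mu$ and $V_\mu/V_\lambda$ are bounded, then the proximal point algorithm with steps $\lambda$ converges strongly, from all starting points and indices, if and only if the one with steps $\mu$ does. For step sizes with $\lambda_n^2=o(\lambda_1^2+\dots+\lambda_n^2)$, including all bounded ones, this criterion is exact: when it fails, both implications fail, already in $\ell^2$. In particular, there is a maximal monotone operator whose semigroup converges strongly although the proximal point algorithm fails to do so for every constant step. We also show that Mann-type and Ishikawa-type algorithms with resolvent orders in a compact subset of $(0,\infty)$ and infinite total duration converge strongly for exactly the same operators as the plain algorithm with unit steps.

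**Mathematics Subject Classification (2010):** 47H05; 47H09; 47J25

**Keywords:** Monotone operators; Proximal point algorithms; Step sizes; Mann type; Ishikawa type; Hadamard space; Strong convergence

## 1 Introduction

A metric space $(X,d)$ is geodesic if any two points $x,y$ are the ends of an isometric copy of a real interval. For $\alpha\in[0,1]$, write $\alpha x\oplus(1-\alpha)y$ for the point of such a segment at distance $(1-\alpha)d(x,y)$ from $x$. A geodesic space is CAT(0) if the inequality
$$d^2(\alpha x\oplus(1-\alpha)y,z)\le\alpha d^2(x,z)+(1-\alpha)d^2(y,z)-\alpha(1-\alpha)d^2(x,y)\tag{1.1}$$
always holds. Hadamard spaces are the complete CAT(0) spaces.

The quasi-linearization of Berg and Nikolaev [2] is
$$\langle\overrightarrow{ab},\overrightarrow{xy}\rangle=\tfrac12\left[d^2(a,y)+d^2(b,x)-d^2(a,x)-d^2(b,y)\right].$$
In a CAT(0) space it obeys the Cauchy-Schwarz inequality $\langle\overrightarrow{ab},\overrightarrow{xy}\rangle\le d(a,b)d(x,y)$. Ahmadi Kakavandi and Amini [3] built from it a dual space $X^*$, whose elements $[t\overrightarrow{ab}]$ act by $\langle[t\overrightarrow{ab}],\overrightarrow{xy}\rangle=t\langle\overrightarrow{ab},\overrightarrow{xy}\rangle$.

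Khatibzadeh and Ranjbar [4] studied the proximal point algorithm for monotone operators from $X$ to $X^*$. In [5] they proved $\Delta$-convergence of a Mann-type version and strong convergence of a Halpern-type version, which uses a fixed anchor point. Zhang and Wu [1] considered hybrids of these, and an Ishikawa-type algorithm, for subdifferentials. Without an anchor, strong convergence can fail even in Hilbert space, by Güler's example [6]. This raises the question whether other step sizes, or a more elaborate hybrid, give strong convergence for more operators.

Comparisons of this kind are known in linear spaces under special assumptions. With square summable steps, the algorithm behaves like the semigroup generated by the operator; see Passty [7], Sugimoto and Koizumi [8], and the survey [9]. Güler [6] used such a comparison for subdifferentials and bounded steps. Rhoades and Şoltuz [10] proved the equivalence of the Mann and Ishikawa iterations for mappings of contractive type. These results do not compare even two constant step sizes for a general monotone operator.

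We show that the answer is governed by the order of growth of $V_\lambda$. Step sequences of the same order give strong convergence for the same operators, among those with a zero and the range condition (Theorem 3.1). Step sequences of different orders are incomparable, provided that in each of them the square of the last step is negligible against the sum of the squares so far (Theorem 3.2). Within this class, therefore, no choice of steps gives strong convergence for strictly more operators than another. Theorems 3.6 and 3.7 extend the equivalence to hybrid algorithms without anchor.

Our comparison estimates adapt the error analysis of Nochetto, Savaré and Verdi [11] and the interpolation of squared distances in [12, Chapter 4]. Moving a vector slowly through infinitely many dimensions is an idea of Genel and Lindenstrauss [13] and Baillon [14]. A Gaussian kernel also appears in the recent example of Bauschke and Tung [15]. The main new construction is Case 2 of Lemma 2.10.

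## 2 Preliminary

**Definition 2.1.** [4] An operator $A:X\to2^{X^*}$ is *monotone* if $\langle x^*,\overrightarrow{yx}\rangle\ge\langle y^*,\overrightarrow{yx}\rangle$ whenever $x^*\in Ax$ and $y^*\in Ay$. Its *resolvent* of order $\nu>0$ is $J_\nu u=\{p:[\nu^{-1}\overrightarrow{pu}]\in Ap\}$. The *range condition* means that $J_\nu u\neq\emptyset$ for all $u$ and $\nu$.

For such an operator, $J_\nu$ is single-valued and nonexpansive, and its fixed point set is $A^{-1}(0)$ [4]. In a Hilbert space these operators are the maximal monotone ones, and $J_\nu=(I+\nu A)^{-1}$. There we identify operators with their graphs.

**Definition 2.2.** A *step sequence* is a sequence $\lambda=(\lambda_n)_{n\ge1}$ of positive numbers with $s_n=\lambda_1+\dots+\lambda_n\to\infty$. Put $s_0=0$, let $\lambda(t)=\lambda_n$ on $(s_{n-1},s_n]$, and define
$$V_\lambda(t)=\int_0^t\lambda(s)\,ds,\qquad\sigma_\lambda=\sqrt{V_\lambda}.$$
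We write $\lambda\sim\mu$ if $V_\lambda/V_\mu$ and $V_\mu/V_\lambda$ are bounded on $(0,\infty)$. We call $\lambda$ *moderate* if $\lambda_n^2/(\lambda_1^2+\dots+\lambda_n^2)\to0$.

A *$\lambda$-sequence* of $A$ is a sequence $(x_n)_{n\ge N}$ with $x_n=J_{\lambda_n}x_{n-1}$ for $n>N$. Its *speed* is the function equal to $d(x_{n-1},x_n)/\lambda_n$ on $(s_{n-1},s_n]$. We say that $\lambda$ is *strongly convergent for $A$* if every $\lambda$-sequence, for every $N\ge0$ and $x_N\in X$, converges strongly to a zero of $A$.

Bounded step sequences are moderate, and so are the sequences $(n^p)$ with $p\ge-1$. The partial sums of a second step sequence $\mu$ are denoted by $t_m$.

**Definition 2.3.** A *hybrid algorithm of depth $k$* prescribes, for each $n$, a list of $k$ operations leading from $u_0=x_{n-1}$ to $u_k=x_n$. Each operation has one of the forms
$$u_i=J_\nu u_j,\qquad u_i=\alpha u_j\oplus(1-\alpha)u_l\qquad(j,l<i).$$
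Put $\tau(u_0)=0$ and, respectively, $\tau(u_i)=\tau(u_j)+\nu$ or $\tau(u_i)=\alpha\tau(u_j)+(1-\alpha)\tau(u_l)$. The *duration* of step $n$ is $\tau_n=\tau(u_k)$. We require $\tau_n>0$ and $\sum\tau_n=\infty$. Step $n$ is *active* on the time interval $(\sum_{i<n}\tau_i,\sum_{i\le n}\tau_i]$. Strong convergence for $A$ is defined as above.

**Lemma 2.4.** *Let $A$ be a monotone operator on a Hadamard space satisfying the range condition, and put*
$$h_{u,\nu}(z)=\frac{d^2(J_\nu u,z)-d^2(u,z)}{\nu}.$$

(1) *The function $h_{u,\nu}$ has Lipschitz constant at most $2d(u,J_\nu u)/\nu$, and $h_{u,\nu}(J_{\nu'}v)+h_{v,\nu'}(J_\nu u)\le0$.*

(2) *If $z\in A^{-1}(0)$, then $d^2(J_\nu u,z)+d^2(u,J_\nu u)\le d^2(u,z)$.*

(3) *If $p=J_\nu u$, then $d(p,J_{\nu'}p)/\nu'\le d(u,p)/\nu$.*

(4) *If $\nu\le\nu'$, then $d(u,J_\nu u)\le d(u,J_{\nu'}u)\le(\nu'/\nu)\,d(u,J_\nu u)$.*

*Proof.* For $p=J_\nu u$ and $q=J_{\nu'}v$, monotonicity reads
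$$\frac{d^2(p,q)+d^2(u,p)-d^2(u,q)}{\nu}+\frac{d^2(p,q)+d^2(v,q)-d^2(v,p)}{\nu'}\le0.$$
This and the Cauchy-Schwarz inequality give (1). For (2), take $v=q=z$. For (3), take $v=p$ and use $d(u,q)\le d(u,p)+d(p,q)$. For (4), take $v=u$ and use $d(p,q)\ge|d(u,p)-d(u,q)|$ to get
$$\big(d(u,p)-d(u,q)\big)\big(d(u,p)/\nu-d(u,q)/\nu'\big)\le0.\qquad\square$$

Thus the speed $b$ of a $\lambda$-sequence is nonincreasing, and for each zero $z$,
$$d^2(x_n,z)+\int_{s_N}^{s_n}b^2\,dV_\lambda\le d^2(x_N,z).\tag{2.1}$$
We also use the elementary *Fejér principle*: if $Z$ is closed, $d(y_m,z)$ is nonincreasing for every $z\in Z$, and $\inf_m d(y_m,Z)=0$, then $(y_m)$ is Cauchy and its limit lies in $Z$.

**Lemma 2.5.** *If $\lambda$ is moderate, then $\sigma_\lambda'(t)\to0$ as $t\to\infty$, and every tail $\lambda'=(\lambda_{N+n})_{n\ge1}$ is moderate and satisfies $\lambda'\sim\lambda$.*

*Proof.* On $(s_{n-1},s_n)$ we have $\sigma_\lambda'\le\lambda_n/(2\sigma_\lambda(s_{n-1}))\to0$. The tail is moderate because $\sum_{N<i\le n}\lambda_i^2$ and $\sum_{i\le n}\lambda_i^2$ are comparable for $n>N$. Finally, $V_{\lambda'}(t)=V_\lambda(t+s_N)-V_\lambda(s_N)$ and $\sigma_\lambda(t+s_N)-\sigma_\lambda(t)\to0$. Hence $V_{\lambda'}/V_\lambda$ has a finite positive limit at infinity. It is also continuous, positive, and constant near $0$. $\square$

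**Lemma 2.6.** *Let $(s_n)$ and $(t_m)$ increase strictly to infinity, with $t_{M-1}<s_N\le t_M$. Let $(x_n)_{n\ge N}$ and $(y_m)_{m\ge M-1}$ be sequences in a metric space with $x_N=y_M$, and let $\psi\ge0$ be measurable. Suppose that*
$$\frac{d^2(x_n,y)-d^2(x_{n-1},y)}{s_n-s_{n-1}}+\frac{d^2(y_m,x)-d^2(y_{m-1},x)}{t_m-t_{m-1}}\le\psi(t)\tag{2.2}$$
*whenever $n>N$, $t\in(s_{n-1},s_n]\cap(t_{m-1},t_m]$, $x\in\{x_{n-1},x_n\}$ and $y\in\{y_{m-1},y_m\}$. If $x_n\to z$, then*
$$\liminf_m d^2(y_m,z)\le d^2(y_{M-1},y_M)+\int_{s_N}^\infty\psi\,dt.\tag{2.3}$$

*Proof.* Let $f_i$ and $g_j$ be the piecewise linear hat functions of the grids $(s_i)$ and $(t_j)$. For $t\ge s_N$ put
$$\Theta(t)=\sum_{i,j}f_i(t)g_j(t)\,d^2(x_i,y_j).$$
Off the grids, $\Theta'(t)$ is a convex combination of the four left sides of (2.2). Also $\Theta(s_N)\le d^2(y_{M-1},y_M)$. So $\Theta$ is bounded by the right side of (2.3). For each $t$, some pair of grid points adjacent to $t$ has $d^2(x_i,y_j)\le\Theta(t)$. Let $t\to\infty$. $\square$

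The remaining lemmas concern real Hilbert spaces.

**Lemma 2.7.** [16, Chapter II] (1) *A monotone set whose range lies in a closed ball has a maximal monotone extension with range in that ball. This extension is everywhere defined.*

(2) *The sum of two everywhere defined maximal monotone operators is maximal monotone.*

(3) *The zero set of a maximal monotone operator is convex.*

Suppose that $B$ and $B'=B+Q$ are maximal monotone and that all values of $Q$ have norm at most $\eta$. Then $J^{B'}_\nu x=J^B_\nu(x-\nu v)$ for some $v$ with $\|v\|\le\eta$, so
$$\|J^{B'}_\nu x-J^B_\nu x\|\le\nu\eta.\tag{2.4}$$
Hence the distance between $\lambda$-sequences of $B$ and $B'$ grows by at most $\eta$ times the elapsed time.

**Lemma 2.8.** *Let $B$ be maximal monotone, and let $z(t)$ be the piecewise linear curve with $z(s_n)=x_n$, where $(x_n)_{n\ge0}$ is a $\lambda$-sequence of $B$. Let $Y$ be a Lipschitz curve and $v$ a bounded measurable function with $v(t)\in BY(t)$ almost everywhere. Then*
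$$\|z(t)-Y(t)\|^2\le\|z(0)-Y(0)\|^2+\frac12\int_0^t\|v\|^2\,dV_\lambda+2\int_0^t|\langle v+\dot Y,z-Y\rangle|\,ds.$$

*Proof.* On $(s_{n-1},s_n)$ we have $-\dot z\in Bx_n$ and $z=x_n-\theta\dot z$ with $0\le\theta\le\lambda_n$. Monotonicity gives $\langle\dot z+v,x_n-Y\rangle\le0$. Therefore
$$\langle\dot z+v,z-Y\rangle\le-\theta\langle\dot z+v,\dot z\rangle\le\lambda_n\|v\|^2/4.$$
Subtract $\langle v+\dot Y,z-Y\rangle$ and integrate. $\square$

For a separable Hilbert space $\mathcal K$, the formula
$$\Phi(p)=\exp(-\|p\|^2/2)\bigoplus_{n\ge0}\frac{p^{\otimes n}}{\sqrt{n!}}$$
defines a smooth map into a separable Hilbert space $F$, with $\langle\Phi(p),\Phi(q)\rangle=\exp(-\|p-q\|^2/2)$. Differentiation gives
$$\begin{aligned}\langle\Phi'(p)u,\Phi(q)\rangle&=-\langle u,p-q\rangle\,\langle\Phi(p),\Phi(q)\rangle,\\ \langle\Phi'(p)u,\Phi'(q)w\rangle&=\big(\langle u,w\rangle-\langle u,p-q\rangle\langle w,p-q\rangle\big)\langle\Phi(p),\Phi(q)\rangle.\end{aligned}\tag{2.5}$$
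In particular, $\Phi'(p)$ is an isometry with range orthogonal to $\Phi(p)$, and $\Phi$ is nonexpansive.

**Lemma 2.9.** *Let $S\subset\mathcal K\times\mathcal K$ be dissipative, that is, $\langle u-w,p-q\rangle\le0$ for $(p,u),(q,w)\in S$. Then the set*
$$G(S)=\{(r\Phi(p),-r\Phi'(p)u):(p,u)\in S,\ r\ge0\}$$
*is monotone.*

*Proof.* By (2.5), for two of its elements the inner product in the definition of monotonicity equals $-rr'\langle\Phi(p),\Phi(q)\rangle\langle u-w,p-q\rangle\ge0$. $\square$

The next lemma provides an arbitrarily small operator that sends a $\lambda$-sequence and a $\mu$-sequence from the same point to different places. From now on $q=\sqrt{63/64}$.

**Lemma 2.10.** *Let $\lambda,\mu$ be moderate, $\lambda\not\sim\mu$, and $0<\varepsilon\le1/20$. There are a separable Hilbert space $F$, unit vectors $\mathbf e,\mathbf e'\in F$, a vector $\mathbf e''\in F$, a monotone cone $G\subset F\times F$, and integers $n,m$ with the following properties.*

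(1) *Every $(x,v)\in G$ satisfies $\|v\|\le\varepsilon\|x\|$ and $\langle x,\mathbf e\rangle\ge0$. Moreover, $(\mathbf e',0),(\mathbf e'',0)\in G$, and $c=\langle\mathbf e',\mathbf e''\rangle\in[0,q]$.*

(2) *Let $r\ge0$. Let $B$ be a maximal monotone operator, on a Hilbert space containing $F$, that contains all $(x,v)\in G$ with $\|x\|\le r$. Then its resolvents satisfy*
$$\|J_{\mu_m}\cdots J_{\mu_1}(r\mathbf e)-r\mathbf e'\|\le\varepsilon r,\qquad\|J_{\lambda_n}\cdots J_{\lambda_1}(r\mathbf e)-r\mathbf e''\|\le(q-c)r.$$

*Proof.* We take $G=G(S)$ for a suitable dissipative set $S$, and $\mathbf e=\Phi(0)$. The condition $\langle x,\mathbf e\rangle\ge0$ is then automatic. In (2), $0$ is a zero of $B$, so (2.1) applies.

**Case 1: $\sigma_\lambda/\sigma_\mu$ is unbounded.** Let $T\to\infty$ along a sequence on which this ratio tends to infinity. Put
$$w=\frac1{4\sigma_\lambda(T)},\qquad T'=T+\frac1w.$$
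Then $w\to0$, and Lemma 2.5 gives $w\sigma_\lambda(T')\to1/4$ and $w\sigma_\mu(T')\to0$. Fix $T$ so that $w\le\varepsilon$, $w\sigma_\mu(T')\le\varepsilon$ and $w\sigma_\lambda(T')/\sqrt2\le0.18$.

In $\mathcal K=\mathbb R$ let $P(t)=w\min\{t,T'\}$. The set $S=\{(P(t),\dot P(t)):t\ge0,\ t\ne T'\}$ is dissipative. Put $\mathbf e'=\Phi(wT')$ and $\mathbf e''=0$. Then (1) holds.

Apply Lemma 2.8 with $Y=r\Phi(P)$ and $v=-\dot Y$. The interpolated $\mu$-sequence from $r\mathbf e$ stays within $\varepsilon r$ of $Y$. This proves the first inequality of (2) when $t_m\ge T'$.

The interpolated $\lambda$-sequence $z$ stays within $0.18r$ of $Y$. Since
$$\|Y(T')-Y(T)\|=r\sqrt{2-2\exp(-1/2)}\ge0.88r,$$
we get $\|z(T')-z(T)\|\ge r/2$. Its speed $b$ is nonincreasing, so $b(T)\ge rw/2$. For $s_n\ge T$, (2.1) now gives
$$\|z(s_n)\|^2\le r^2-b(T)^2V_\lambda(T)\le q^2r^2.$$

**Case 2: $\sigma_\mu/\sigma_\lambda$ is unbounded.** The set $S$ will describe motion along a widening helix and along its axis. On the axis there is also a sideways push whose direction keeps changing. The $\lambda$-sequence follows the helix. The $\mu$-sequence is too slow to follow the direction of the push, and it remains near the axis.

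*Step 1: parameters.* Put $L=16/\varepsilon$ and $\Lambda=2\exp(L^2/2)$. Fix an integer $K\ge(32\Lambda/\varepsilon^2)^6$, and set
$$a=\frac4{L\sqrt K},\qquad\ell=K^{1/3}.$$
For $0\le j\le K$, define $\sigma_j$ and $T_j$ by
$$\sigma_j=\sigma_\mu(T_j)=\exp(j-K)\,\sigma_\mu(T).$$
Thus $T_K=T$. Let $\varsigma$ equal $\sigma_0$ on $[0,T_0]$ and interpolate linearly between the values $\sigma_j$ at the points $T_j$. Write $\kappa=\dot\varsigma$, let $\kappa_j$ be its value on $(T_j,T_{j+1})$, and put $\bar\kappa=\max_j\kappa_j$.

Let $T\to\infty$ with $\sigma_\mu(T)/\sigma_\lambda(T)\to\infty$. Then $\sigma_0\to\infty$ and $T_0\to\infty$, so $\bar\kappa\to0$ by Lemma 2.5. Fix $T$ such that
$$\bar\kappa\le\min\Big\{\frac1{4L},\frac1\ell,\frac{aK}\Lambda\Big\},\qquad\frac{\sqrt3}{\sigma_0}\le\varepsilon,\qquad V_\lambda(T)\le\varepsilon^2\sigma_0^2.\tag{2.6}$$
On $[0,T]$ define
$$\omega=1/\varsigma,\qquad u=\log(\varsigma/\sigma_0),\qquad\chi=\kappa\omega\sin^2(\pi u).$$
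For $t>T$ put $\omega=\chi=0$. For all $t\ge0$ put
$$\varphi(t)=\int_0^t\omega\,ds,\qquad\rho(t)=\varepsilon+\frac1K\int_0^t\chi\,ds.$$
On $[0,T]$ we have $\dot u=\kappa\omega$, $\dot\omega=-\kappa\omega^2$ and $u(T_j)=j$. Hence $\chi$ is continuous, and $\rho$ increases from $\varepsilon$ to $\varepsilon+1/2$.

*Step 2: three estimates.* Consider two times $t,\tilde t$, and mark values at $\tilde t$ by a tilde. Put
$$\Delta=\varphi-\tilde\varphi,\qquad D=-(\omega-\tilde\omega)\Delta\ge0.$$
We claim that
$$\chi\le2\tilde\chi+\frac{2D}{L^2},\qquad|\chi-\tilde\chi|\,|\rho-\tilde\rho|\le\frac D{L^2},\qquad\chi\min\{\Delta^2,L^2\}\le4D.\tag{2.7}$$
Replacing a time larger than $T$ by $T$ leaves $\varphi,\rho,\chi$ unchanged and does not increase $D$. So assume $t,\tilde t\le T$. Off the points $T_j$, differentiation gives
$$\Big|\frac d{dt}\sqrt\chi\Big|\le4\bar\kappa\sqrt{|\dot\omega|\dot\varphi},\qquad|\dot\chi|\le5\bar\kappa|\dot\omega|,\qquad\dot\rho\le\bar\kappa\dot\varphi,\qquad|\dot\omega|\ge\chi\dot\varphi.$$
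The first bound and the Cauchy-Schwarz inequality yield $(\sqrt\chi-\sqrt{\tilde\chi})^2\le16\bar\kappa^2D\le D/L^2$. This implies the first part of (2.7). The next two bounds imply the second part.

By the first part, at every time between $t$ and $\tilde t$ the function $\chi$ is at least $\chi(t)/2-D/L^2$. Integrating the fourth bound, we obtain
$$D\ge\Delta^2\big(\chi(t)/2-D/L^2\big).$$
This proves the third part when $|\Delta|\le L$. When $|\Delta|>L$, move $\tilde t$ towards $t$ until $|\Delta|=L$, which does not increase $D$.

*Step 3: the dissipative set.* Let $\gamma:\mathbb R\to F_0$ be the map $\Phi$ associated with the real line. In $\mathcal K=\mathbb R\oplus F_0$ define
$$P=(a\varphi,\rho\gamma(\varphi)),\qquad Q=(a\varphi,0),\qquad W=\Big(a\omega,\frac\Lambda K\chi\gamma(\varphi)\Big).$$
Let $S$ consist of all pairs $(P(t),\dot P(t))$ and $(Q(t),W(t))$ with $t\ne T$. Write $g=\exp(-\Delta^2/2)$. There are three kinds of pairs to check.

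First, $\langle W-\tilde W,Q-\tilde Q\rangle=-a^2D\le0$.

Second,
$$\langle\dot P-\tilde W,P-\tilde Q\rangle=-a^2D+\frac\rho K(\chi-\Lambda g\tilde\chi).$$
If $|\Delta|\le L$, then $\Lambda g\ge2$, and the bracket is at most $2D/L^2$ by (2.7). Otherwise it is at most $\chi\le4D/L^2$. Since $\rho\le1$ and $a^2=16/(KL^2)$, the expression is nonpositive.

Third, differentiating $\|P-\tilde P\|^2=a^2\Delta^2+(\rho-\tilde\rho)^2+2\rho\tilde\rho(1-g)$ in both times gives
$$\langle\dot P-\dot{\tilde P},P-\tilde P\rangle=-a^2D-\rho\tilde\rho gD+\frac{(\chi-\tilde\chi)(\rho-\tilde\rho)}K+\frac{(\chi\tilde\rho+\tilde\chi\rho)(1-g)}K.$$
By (2.7), the third term is at most $a^2D/2$. If $|\Delta|\ge L$, the fourth term is at most $8D/(KL^2)=a^2D/2$. If $|\Delta|\le L$, we use $1-g\le\Delta^2/2$ to bound it by
$$\frac{4D}K\le\frac{2\varepsilon^2}\Lambda D\le\rho\tilde\rho gD.$$
Thus $S$ is dissipative.

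By (2.6), $\|\dot P\|^2\le3\omega^2\le\varepsilon^2$ and $\|W\|^2\le2a^2\omega^2\le\varepsilon^2$. Put $\mathbf e'=\Phi(Q(T))$ and $\mathbf e''=\Phi(P(T))$. Then $0<c\le\exp(-1/8)<q-0.1$, and (1) holds.

*Step 4: the $\lambda$-sequence.* Apply Lemma 2.8 with $Y=r\Phi(P)$ and $v=-\dot Y$. Since $\|P(0)\|=\varepsilon$, the interpolated $\lambda$-sequence from $r\mathbf e$ has squared distance from $Y$ at most
$$r^2\Big(\varepsilon^2+\frac{3V_\lambda(T)}{2\sigma_0^2}\Big)\le\frac52\varepsilon^2r^2\le(0.1r)^2.$$
This proves the second inequality of (2) when $s_n\ge T$.

*Step 5: the $\mu$-sequence.* Let $z$ be the interpolated $\mu$-sequence from $r\mathbf e$, and let $b$ be its speed. By (2.1), $\|z\|\le r$ and $\int b^2\,dV_\mu\le r^2$. Take $Y=r\Phi(Q)$ and $v=-r\Phi'(Q)W$ in Lemma 2.8. Since $\int\omega^2\,dV_\mu\le1+K(\exp(2)-1)\le8K$, we have
$$\frac12\int_0^\infty\|v\|^2\,dV_\mu\le8Ka^2r^2=\frac{\varepsilon^2r^2}2.\tag{2.8}$$
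Moreover,
$$v+\dot Y=-\frac{r\Lambda}K\chi\,\mathbf n(\varphi),\qquad\text{where }\mathbf n(\varphi)=\Phi'(a\varphi,0)(0,\gamma(\varphi)).$$
By (2.5), $\langle\mathbf n(\varphi),Y\rangle=0$ and $0\le\langle\mathbf n(\varphi),\mathbf n(\tilde\varphi)\rangle\le\exp(-\Delta^2/2)$. So for an interval $I$ and a measurable $f$ with $|f|\le1$, we have $\|\int_If\mathbf n\,d\varphi\|^2\le\sqrt{2\pi}\,|I|$. Consequently, for each fixed vector $\xi$,
$$\int_I|\langle\mathbf n,\xi\rangle|\,d\varphi\le2\|\xi\|\,|I|^{1/2}.$$

On $[T_j,T_{j+1}]$, the variable $\varphi$ traverses an interval of length $1/\kappa_j\ge\ell$. Divide it into intervals $I$ with $\ell\le|I|\le2\ell$. On each of them, take for $\xi$ one of the values of $z$ there. This gives
$$\int_I|\langle\mathbf n,z\rangle|\,d\varphi\le2r|I|\ell^{-1/2}+2\ell\cdot(\text{length of the corresponding arc of }z).$$
Now $\chi\,dt\le\kappa_j\,d\varphi$, the speed is nonincreasing, and $\kappa_j(T_{j+1}-T_j)=\sigma_{j+1}-\sigma_j\le2\sigma_j$. Summing over $I$, we get
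$$\int_{T_j}^{T_{j+1}}\chi|\langle\mathbf n,z\rangle|\,dt\le2r\ell^{-1/2}+4\ell\sigma_jb(T_j).$$
With $T_{-1}=0$, we have $V_\mu(T_j)-V_\mu(T_{j-1})\ge\sigma_j^2/2$. Hence $\sum_{j<K}\sigma_j^2b(T_j)^2\le2r^2$, and so $\sum_{j<K}\sigma_jb(T_j)\le r\sqrt{2K}$. Since $\chi$ vanishes outside $[T_0,T_K]$, it follows that
$$2\int_0^\infty|\langle v+\dot Y,z-Y\rangle|\,dt\le\Lambda r^2\big(4\ell^{-1/2}+8\sqrt2\,\ell K^{-1/2}\big)\le16\Lambda K^{-1/6}r^2\le\frac{\varepsilon^2r^2}2.$$
Together with (2.8) and Lemma 2.8, this gives $\|z-Y\|\le\varepsilon r$. The first inequality of (2) follows when $t_m\ge T$. $\square$

## 3 Main Results

**Theorem 3.1.** *Let $X$ be a Hadamard space, and let $A:X\to2^{X^*}$ be a monotone operator that satisfies the range condition and has a zero. Let $\lambda,\mu$ be step sequences with $\lambda\sim\mu$. Then $\lambda$ is strongly convergent for $A$ if and only if $\mu$ is.*

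*Proof.* Choose $C$ with $C^{-1}V_\lambda\le V_\mu\le CV_\lambda$. For every nonincreasing $g\ge0$, integration over the superlevel sets of $g$ gives
$$C^{-1}\int_0^\infty g\,dV_\lambda\le\int_0^\infty g\,dV_\mu\le C\int_0^\infty g\,dV_\lambda.\tag{3.1}$$

Suppose that $\lambda$ is strongly convergent, and let $(y_m)$ be a $\mu$-sequence. Fix a zero $z_0$ and a bound $R$ for $d(y_m,z_0)$. Let $b$ be the speed of $(y_m)$, extended to earlier times by its first value. By (2.1) and (3.1),
$$I:=\int_0^\infty b^2\,d(V_\lambda+V_\mu)<\infty,\qquad d(y_{m-1},y_m)\to0.$$

For large $N$, choose $M$ with $t_{M-1}<s_N\le t_M$. Let $(x_n)_{n\ge N}$ be the $\lambda$-sequence with $x_N=y_M$. It converges to a zero $z_N$. Let $a$ be its speed for $t>s_N$, and put $a=b$ on $(0,s_N]$. By Lemma 2.4(3), $a$ is nonincreasing on $(0,\infty)$. By (2.1), $\int_0^\infty a^2\,dV_\lambda\le I+R^2$. Hence (3.1) gives the bound
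$$\int_0^\infty a^2\,d(V_\lambda+V_\mu)\le(1+C)(I+R^2),$$
which is independent of $N$.

The left side of (2.2) is $h_{x_{n-1},\lambda_n}(y)+h_{y_{m-1},\mu_m}(x)$. By Lemma 2.4(1), it is at most
$$2a(t)d(y,y_m)+2b(t)d(x,x_n)\le2(\lambda(t)+\mu(t))\,a(t)b(t)=:\psi(t).$$
By the Cauchy-Schwarz inequality,
$$\int_{s_N}^\infty\psi\,dt\le2\sqrt{(1+C)(I+R^2)}\,\Big(\int_{s_N}^\infty b^2\,d(V_\lambda+V_\mu)\Big)^{1/2}\longrightarrow0\quad(N\to\infty).$$
So Lemma 2.6 shows that $\liminf_m d(y_m,z_N)\to0$ as $N\to\infty$. By the Fejér principle, $(y_m)$ converges strongly to a zero. The converse follows by symmetry. $\square$

**Theorem 3.2.** *Let $\lambda,\mu$ be moderate step sequences with $\lambda\not\sim\mu$. There is a maximal monotone operator $A$ on $\ell^2$, with $A^{-1}(0)=\{0\}$, such that every $\lambda$-sequence converges strongly to $0$, while some $\mu$-sequence starting at index $0$ has no strong limit.*

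*Proof.* Write $\ell^2=H=H_0\oplus H_1\oplus\cdots$, where $H_0$ is spanned by a unit vector $\mathbf e_0$ and the other summands have infinite dimension. Put $E_k=H_0\oplus\dots\oplus H_k$. Choose a dense sequence $(\xi_i)_{i\ge0}$ in $H$ with $\xi_i\in E_i$. Set
$$\delta_k=2^{-k}/100,\qquad R_k=\max\{1,\|\xi_0\|,\dots,\|\xi_k\|\}.$$

We construct unit vectors $\mathbf e_k\in E_k$ and everywhere defined maximal monotone operators $B_k$ on $E_k$ with the following property.

$(\mathrm P_k)$ *The ray $C_k=[0,\infty)\mathbf e_k$ consists of zeros of $B_k$. For every step sequence $\nu$, every $\nu$-sequence of $B_k$ in $E_k$ converges to a point of $C_k$.*

On larger spaces, $B_k$ means its direct sum with the zero operator.

*The induction.* Start with $B_0=\partial d(\cdot,C_0)$, and suppose that $B_k$ is given. For $i,j\le k$, its $\lambda$-sequence starting from $\xi_i$ at index $j$ has a limit $r_k(i,j)\mathbf e_k$, with $0\le r_k(i,j)\le R_k$. Its $\mu$-sequence starting from $\mathbf e_0$ at index $0$ has a limit $\rho_k\mathbf e_k$, with $0\le\rho_k\le1$.

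Choose $N_k>k$, larger than all previous choices, so that these finitely many sequences are within $\delta_k$ of their limits at index $N_k$. Put
$$S_k=\max\{1,s_{N_k},t_{N_k}\},\qquad\eta_k=\delta_k/S_k.$$
By Lemma 2.5, we may apply Lemma 2.10 to the tails of $\lambda$ and $\mu$ after index $N_k$, with $\varepsilon=\eta_k/(2R_k)$. Embed the resulting space $F$ linearly and isometrically in $\mathbb R\mathbf e_k\oplus H_{k+1}$ so that $\mathbf e=\mathbf e_k$. Define $\mathbf e_{k+1}=\mathbf e'$.

Let $G'=\{(x,v)\in G:\|v\|\le\eta_k/2\}$. It contains all pairs of $G$ with $\|x\|\le R_k$ or $v=0$. By Lemma 2.7, it has a maximal monotone extension $\widehat G$ on $E_{k+1}$ with values of norm at most $\eta_k/2$, and $B=B_k+\widehat G$ is maximal monotone. For $(x,v)\in G'$, the projection of $x$ on $E_k$ is $\langle x,\mathbf e_k\rangle\mathbf e_k\in C_k$. Therefore $B\supset G'$. Define
$$B_{k+1}=B+\theta\,\partial d(\cdot,C_{k+1})\quad\text{on }E_{k+1}.$$
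Here $0<\theta\le\eta_k/2$ is so small that $\theta\max\{s_{N_k+n},t_{N_k+m}\}\le\delta_k$, with $n,m$ from Lemma 2.10.

The ray $C_{k+1}$ consists of zeros of $B$ and of $B_{k+1}$. Every $\nu$-sequence $(w_l)$ of $B_{k+1}$ in $E_{k+1}$ satisfies
$$\|w_l\|^2\le\|w_{l-1}\|^2-2\nu_l\theta\,d(w_l,C_{k+1}).$$
Hence $\inf_ld(w_l,C_{k+1})=0$, and the Fejér principle gives $(\mathrm P_{k+1})$.

*The new limits.* Fix $i,j\le k$ and write $r=r_k(i,j)$. By (2.4), the corresponding $\lambda$-sequence of $B_{k+1}$ is within $2\delta_k$ of $r\mathbf e_k$ at index $N_k$. By (2.4) and Lemma 2.10(2), it is within $3\delta_k+(q-c)r$ of $r\mathbf e''$ at index $N_k+n$.

The nearest point to $r\mathbf e''$ in $C_{k+1}$ is $cr\mathbf e'$. The segment joining these two points consists of zeros of $B$, by Lemma 2.7(3). Thus a $\lambda$-sequence of $B_{k+1}$ started at $r\mathbf e''$ moves along this segment with speed $\theta$ and stops at $cr\mathbf e'$. Since resolvents are nonexpansive, we conclude that
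$$r_{k+1}(i,j)\le q\,r_k(i,j)+3\delta_k.$$
In the same way, at index $N_k+m$ the $\mu$-sequence of $B_{k+1}$ from $\mathbf e_0$ is within $3\delta_k+\varepsilon\le4\delta_k$ of the zero $\rho_k\mathbf e'$. Hence
$$\rho_{k+1}\ge\rho_k-4\delta_k.$$
As $q<1$ and $\rho_0=1$, we obtain $r_k(i,j)\to0$ for all $i,j$, and $\rho_k\ge0.92$ for all $k$.

*The limit operator.* By (2.4), the resolvents $J_\nu^{B_k}$ converge uniformly on $H$ to maps $J_\nu$, and
$$\|J_\nu x-J_\nu^{B_k}x\|\le\nu\sum_{l\ge k}\eta_l\le\frac{2\nu\delta_k}{S_k}.\tag{3.2}$$
The set $A=\{(J_\nu x,(x-J_\nu x)/\nu):x\in H,\ \nu>0\}$ is monotone, by passage to the limit. Since $I+\nu A$ is onto, $A$ is maximal monotone with resolvents $J_\nu$. Also $0\in A0$, so norms are nonincreasing along all its proximal sequences.

By (3.2), for $k\ge i,j$ the $\lambda$-sequence of $A$ from $\xi_i$ at index $j$ has norm at most $r_k(i,j)+3\delta_k$ at index $N_k$. So it tends to $0$. By density and nonexpansiveness, all $\lambda$-sequences tend to $0$. In particular, $A^{-1}(0)=\{0\}$.

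The $\mu$-sequence $(y_m)$ of $A$ from $\mathbf e_0$ satisfies $\|y_{N_k}\|\ge\rho_k-3\delta_k>1/2$. Suppose that it had a strong limit $y$. For $(p,v)\in A$ we have
$$\|y_m-p\|^2\le\|y_{m-1}-p\|^2-2\mu_m\langle v,y_m-p\rangle.$$
Since $\sum\mu_m=\infty$, this forces $\langle v,y-p\rangle\le0$. By maximality $y$ would be a zero, which contradicts $\|y\|\ge1/2$. $\square$

The two theorems together give the classification.

**Corollary 3.3.** *For moderate step sequences $\lambda,\mu$, the following are equivalent.*

(1) $\lambda\sim\mu$.

(2) *On every Hadamard space, $\lambda$ and $\mu$ are strongly convergent for the same monotone operators with a zero and the range condition.*

(3) *Whenever $\lambda$ is strongly convergent for a maximal monotone operator on $\ell^2$, so is $\mu$.*

For example, all step sequences with values in a compact subset of $(0,\infty)$ are equivalent. For $\lambda_n=n^p$, the function $V_\lambda(t)$ is bounded if $-1\le p<-1/2$. It has order $\log t$ if $p=-1/2$, and order $t^{(2p+1)/(p+1)}$ if $p>-1/2$. So distinct exponents $p\ge-1/2$ give pairwise incomparable algorithms. We do not decide whether (1) is necessary for steps that are not moderate, such as $\lambda_n=2^n$.

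**Corollary 3.4.** *There is a maximal monotone operator $A$ on $\ell^2$ such that every trajectory of the semigroup generated by $-A$ converges strongly to $0$, but for every $\nu>0$ some sequence $(J_\nu^nx)$ has no strong limit.*

*Proof.* Take $A$ from Theorem 3.2 with $\lambda_n=1/n$ and $\mu_n=1$. By Theorem 3.1, no constant step $\nu$ is strongly convergent for $A$. A strong limit of $(J_\nu^nx)$ is necessarily a zero, so the second assertion follows.

For $x\in D(A)$, the trajectory $Y$ from $x$ has a Lipschitz constant $\Gamma$ on $[0,\infty)$ and satisfies $-\dot Y\in AY$ almost everywhere [16, Theorem 3.1]. Compare it, by Lemma 2.8, with the sequence from $x$ with steps $(\lambda_{N+n})$, which tends to $0$. We obtain
$$\limsup_{t\to\infty}\|Y(t)\|^2\le\frac{\Gamma^2}2\sum_{n>N}n^{-2}$$
for every $N$. Thus $Y(t)\to0$. Nonexpansiveness extends this to $x\in\overline{D(A)}$. $\square$

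For subdifferentials and bounded steps, the phenomenon of Theorem 3.2 does not occur. The following is a Hadamard space counterpart of the comparison used by Güler [6].

**Theorem 3.5.** *Let $f$ be a proper, convex, lower semicontinuous function on a Hadamard space that attains its minimum. If one bounded step sequence is strongly convergent for $\partial f$, then all bounded step sequences are.*

*Proof.* The operator $\partial f$ is monotone and satisfies the range condition, and $J_\nu x$ minimizes $f+d^2(\cdot,x)/(2\nu)$ [3, 4]. Hence $d^2(x,J_\nu x)/\nu\le2(f(x)-f(J_\nu x))$. In the notation of the proof of Theorem 3.1, this gives
$$\int_0^\infty b^2\,dt<\infty,\qquad\int_{s_N}^\infty a^2\,dt\le2(f(y_M)-\min f).$$
The last bound is finite and nonincreasing in $M$. Since $\lambda(t)+\mu(t)$ is bounded, $\int_{s_N}^\infty\psi\,dt\to0$. Lemma 2.6 and the Fejér principle apply as before. $\square$

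We now turn to hybrid algorithms.

**Theorem 3.6.** *Let $X$ and $A$ be as in Theorem 3.1. Consider two hybrid algorithms of finite depth. Suppose there is a constant $C$ such that, at every time $t$, any two resolvent orders occurring in the two active steps have ratio at most $C$. Then one algorithm is strongly convergent for $A$ if and only if the other is. In particular:*

(1) *A hybrid algorithm whose resolvent orders lie in a compact subset of $(0,\infty)$ is strongly convergent for $A$ if and only if $(J_1^nx)$ converges strongly for every $x\in X$.*

(2) *Let $\lambda$ be a step sequence, $\alpha_n,\beta_n\in[0,1]$ and $\sup_n\beta_n<1$. The Ishikawa-type algorithm of* [1],
$$\begin{cases}y_n=\alpha_nx_{n-1}\oplus(1-\alpha_n)J_{\lambda_n}x_{n-1},\\ x_n=\beta_nx_{n-1}\oplus(1-\beta_n)J_{\lambda_n}y_n,\end{cases}$$
*is strongly convergent for $A$ if and only if the step sequence $\big((1-\beta_n)(2-\alpha_n)\lambda_n\big)$ is.*

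*Proof.* Let $k$ bound both depths. The constants $C_1,C_2$ below depend only on $k$ and $C$. Consider one step $u_0,\dots,u_k$, of duration $\tau$ and largest resolvent order $\ell$. Put $r=d(u_0,J_\ell u_0)$. Fix a zero $z_0$, and write $E(u)=d^2(u_0,z_0)-d^2(u,z_0)$.

By (1.1), the value of $E$ at a geodesic combination is at least the corresponding combination of its values. By Lemma 2.4(2), $E(J_\nu u)\ge E(u)+d^2(u,J_\nu u)$. Using also Lemma 2.4(4), induction on $i$ gives
$$d(u_i,u_0)\le ir,\qquad d^2(u_i,u_0)\le2^iE(u_i).\tag{3.3}$$
If $u_i=J_\nu u_j$, then $\tau(u_i)\le k\ell$ and
$$r\le C\,d(u_0,J_\nu u_0)\le C\big(d(u_0,u_i)+d(u_j,u_0)\big)\le2^{1+k/2}C\sqrt{E(u_i)}.$$
So $\tau(u_i)r^2/\ell\le C_1E(u_i)$. This inequality is trivial for $u_0$ and passes to geodesic combinations. Therefore
$$\tau r^2/\ell\le C_1E(u_k).\tag{3.4}$$
Another induction, using (1.1), shows that
$$\frac{d^2(u_k,z)-d^2(u_0,z)}\tau\le\sum_\iota w_\iota h_\iota(z)\qquad(z\in X).\tag{3.5}$$
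Here $h_\iota$ runs through the functions $h_{u_j,\nu}$ of the resolvent operations in the step. The weights $w_\iota$ are nonnegative, have sum $1$, and do not depend on $z$.

Suppose that the first algorithm is strongly convergent, and let $(y_m)$ be generated by the second. Let $s_n,t_m$ be the partial sums of the durations. For $t_{M-1}<s_N\le t_M$, start the first algorithm at $x_N=y_M$. Let $a(t)$ and $b(t)$ be the values of $r/\sqrt\ell$ for the active steps of $(x_n)$ and $(y_m)$. By (3.3) and (3.4), $b$ is square integrable, $d(y_{m-1},y_m)\to0$, and $\int_{s_N}^\infty a^2\,dt\le C_1d^2(y_M,z_0)$ is bounded in $N$.

By (3.3), the points of a step form a set of diameter at most $2kr$. Each $h_\iota$ has Lipschitz constant at most $4kCr/\ell$. Apply Lemma 2.4(1) to every pair of resolvent operations from the two active steps, and average with the weights of (3.5). As the two values of $\ell$ are comparable, this proves (2.2) with $\psi=C_2ab$. Hence $\int_{s_N}^\infty\psi\,dt\to0$. By Lemma 2.6 and the Fejér principle, $(y_m)$ converges strongly to a zero.

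For (1), compare with unit steps. In (2), the duration of step $n$ is $(1-\beta_n)(2-\alpha_n)\lambda_n$, which is comparable to $\lambda_n$. Compare with the plain algorithm that has these steps. $\square$

The same method applies to the classical iterations for a nonexpansive mapping. The choice $\alpha_n=1$ below is the Mann iteration.

**Theorem 3.7.** *Let $T$ be a nonexpansive self-mapping of a Hadamard space with a fixed point. Let $\alpha_n\in(0,1]$ and $\beta_n\in(0,1)$ satisfy $\inf\alpha_n>0$, $\inf\beta_n>0$ and $\sum(1-\beta_n)=\infty$. The iteration*
$$\begin{cases}y_n=\alpha_nx_{n-1}\oplus(1-\alpha_n)Tx_{n-1},\\ x_n=\beta_nx_{n-1}\oplus(1-\beta_n)Ty_n\end{cases}$$
*converges strongly to a fixed point from every starting point and index if and only if the iterates of $x\mapsto\frac12x\oplus\frac12Tx$ converge strongly from every starting point.*

*Proof.* We compare any two admissible choices of coefficients. Put $h_u(z)=d^2(Tu,z)-d^2(u,z)$. This function has Lipschitz constant at most $2d(u,Tu)$, and
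$$h_u(Tv)+h_v(u)=d^2(Tu,Tv)-d^2(u,v)\le0.$$
These two facts replace Lemma 2.4(1).

Consider a step from $x$ through $y$ to $x^+$. Put $r=d(x,Tx)$, $\ell=1$ and $\tau=(1-\beta)(2-\alpha)$. The points $Tx,y,Ty,x^+$ lie within $2r$ of $x$. By (1.1),
$$d^2(x^+,z)-d^2(x,z)\le(1-\beta)\big(h_y(z)+(1-\alpha)h_x(z)\big),$$
which is (3.5). For a fixed point $z_0$, (1.1) also gives
$$E(x^+)=d^2(x,z_0)-d^2(x^+,z_0)\ge\beta(1-\beta)d^2(x,Ty).$$
Since $d(x,Ty)\ge\alpha r$, both $\tau r^2$ and $d^2(x,x^+)$ are at most a fixed multiple of $E(x^+)$. These bounds replace (3.3) and (3.4), and the comparison in the proof of Theorem 3.6 applies unchanged. Taking $\alpha_n=1$ and $\beta_n=1/2$ as one of the two choices proves the theorem. $\square$
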